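\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\calA{{\mathcal{A}}}
\newcommand\calG{{\mathcal{G}}}
\newcommand\calM{{\mathcal{M}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Approximating Weighted Nash Social Welfare\\ in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $\epsilon>0$, we give a deterministic $(e^{1/e}+\epsilon)$-approximation for the weighted Nash Social Welfare problem with additive valuations that runs in time $L^{1+o(1)}$ on inputs of $L$ bits. Feng and Li obtained this ratio by the ellipsoid method, and Feng, Hu and Li by solving a compact LP. We reduce the problem to a polylogarithmic number of minimum-cost flows. The reduction also yields an RNC algorithm, and it covers budget-additive valuations and separable piecewise-linear concave valuations whose marginal values are listed explicitly.

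With matroid intersection in place of flows, the same method gives the ratio $e^{1/e}$, with no $\epsilon$, in polynomial time. This holds under an arbitrary matroid constraint, for valuations that apply a non-decreasing concave piecewise-linear function to an ordered sum of values with non-increasing coefficients. Our improvements are in running time and generality; we do not lower the constant $e^{1/e}$.
\end{abstract}

\section{Introduction}

An instance of the weighted Nash Social Welfare problem consists of a set $\calA$ of $n$ agents with weights $w_i>0$ summing to $1$, and a set $\calG$ of indivisible items. (Agents of weight $0$ can be deleted.) We look for disjoint bundles $(S_i)_{i\in\calA}$ that maximize
\[
  \prod_{i\in\calA}u_i(S_i)^{w_i},
\]
where $u_i$ is the valuation of agent $i$. The valuations are \emph{additive} if $u_i(S)=\sum_{j\in S}v_{ij}$ for given numbers $v_{ij}\ge0$. The instance is \emph{unweighted} if all weights are equal.

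For unweighted additive instances, Cole and Gkatzelis \cite{CG15} found the first constant-factor approximation. Barman, Krishnamurthy and Vaish \cite{BKV18} reached $e^{1/e}+\epsilon\approx1.445+\epsilon$, and Viswanathan \cite{Vis26} recently gave a randomized $(e^{1/e}-c)$-approximation for a small constant $c>0$. Ratios below $\sqrt{8/7}$ are NP-hard to achieve \cite{GHM18}.

For arbitrary weights, Brown, Laddha, Pittu and Singh \cite{BLPS24} obtained a ratio that depends on the weight vector. Feng and Li \cite{FL25} then proved that the ratio $e^{1/e}+\epsilon$ can be achieved deterministically, in time polynomial in the input size and $1/\epsilon$. They solve a configuration LP by the ellipsoid method and apply the rounding of Shmoys and Tardos \cite{ST93}. This is the best published ratio for the weighted problem, and it equals the integrality gap of their LP \cite{BFHLZ26}. Feng, Hu and Li \cite{FHL26} removed the need for the ellipsoid method by finding an LP of polynomial size that supports the same rounding. Their algorithm calls a general LP solver.

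Several extensions of additive valuations have also been studied. For equal weights, constant ratios were obtained for budget-additive valuations \cite{GHM18} and for separable piecewise-linear concave (SPLC) valuations \cite{AMOV18}. Chaudhury et al.\ \cite{CCG18} achieved $e^{1/e}+\epsilon$ for the combination of the two. For arbitrary weights, the best published ratio we know for these classes is $3.56+\epsilon$, which Bei, Feng, Hu, Li and Zhang \cite{BFHLZ26} proved for all monotone submodular valuations. Parallel algorithms for allocating indivisible goods were studied in \cite{GP23,GHHK26}, with a focus on envy-freeness up to one item (EF1).

\subsection{Our Results and Techniques}

Our first result gives the guarantee of \cite{FL25} in almost-linear time. It applies to the following class, which contains the additive and the budget-additive valuations.

\begin{definition}\label{def:splc}
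In a \emph{capped SPLC} instance, item $j$ comes in $m_j$ copies. Agent $i$ has value $v_{ijl}$ for its $l$-th copy of $j$, where $v_{ij1}\ge v_{ij2}\ge\dots\ge0$. Its utility is the smaller of its total value and a cap $B_i\in(0,\infty]$. The input lists the positive numbers $v_{ijl}$ one by one.
\end{definition}

All finite input numbers are rationals written in binary. We make no assumption on their sizes.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1/2]$. There is a deterministic $(e^{1/e}+\epsilon)$-approximation algorithm for the weighted Nash Social Welfare problem with additive, or more generally capped SPLC, valuations that runs in time
\[
  O(L)+N^{1+o(1)}\,\epsilon^{-3}\polylog(L/\epsilon).
\]
Here $L$ is the bit length of the input and $N\le L$ is the number of positive values. For fixed $\epsilon$, the same ratio is achieved with probability at least $2/3$ by a randomized parallel algorithm with polynomial work and polylogarithmic depth.
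\end{theorem}

The algorithm solves $O(\epsilon^{-2}\log^3(N/\epsilon))$ minimum-cost flow problems, each with $O(N\log N)$ arcs. Some such computation cannot be avoided: on values in $\{0,1\}$, any algorithm with a finite ratio finds a bipartite matching that covers the agents whenever one exists. We know of no earlier almost-linear-time or RNC algorithm with ratio $e^{1/e}+\epsilon$, even for equal weights.

Our second result removes $\epsilon$ and widens the model, at the price of a larger polynomial running time.

\begin{definition}\label{def:matroid}
In a \emph{matroid instance}, we are given a matroid $\calM$ on a set $E=\biguplus_{i\in\calA}E_i$ of $N$ elements, and a value $v_k>0$ for each $k\in E$. Let $d_i=|E_i|$. Agent $i$ has coefficients $1=\gamma_{i,1}\ge\dots\ge\gamma_{i,d_i}\ge0$ and a non-decreasing concave piecewise-linear function $g_i:\R_{\ge0}\to\R_{\ge0}$, given by its pieces, with $g_i(0)=0$ and $g_i\not\equiv0$. If $S\subseteq E_i$ has values $v_{(1)}\ge v_{(2)}\ge\cdots$, then
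\[
  u_i(S)=g_i\Big(\sum_{r=1}^{|S|}\gamma_{i,r}\,v_{(r)}\Big).
\]
The task is to choose sets $S_i\subseteq E_i$ whose union is independent in $\calM$, maximizing $\prod_iu_i(S_i)^{w_i}$.
\end{definition}

A capped SPLC instance becomes a matroid instance as follows. The elements are the triples $(i,j,l)$ with $v_{ijl}>0$, and a set is independent if it has at most $m_j$ triples for each item $j$. We put $\gamma_{i,r}=1$ and $g_i(y)=\min\{y,B_i\}$. Every allocation gives an independent set with the same utilities. Since $v_{ijl}$ is non-increasing in $l$, every independent set gives an allocation with utilities at least as large. Definition~\ref{def:matroid} also captures agents who can use only a prescribed number of items, and the requirement that the allocated items be independent in a matroid on $\calG$.

\begin{theorem}\label{thm:matroid}
There is a deterministic polynomial-time $e^{1/e}$-approximation algorithm for matroid instances with arbitrary weights, where $\calM$ is given by an independence oracle.
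\end{theorem}

Neither theorem improves the constant $e^{1/e}$. For unweighted additive instances, the ratio of \cite{Vis26} remains smaller than ours.

We start from the relaxation of \cite{FHL26}, which bounds the logarithm of an agent's utility by a minimum of linear functions, one for each ``water level'' $h$. It is natural to optimize such a minimum by multiplicative weights, with one expert per level. The difficulty is the width. Two of these functions can differ on one bundle by an amount polynomial in $N$, and the difference also grows with the range of the values.

We therefore replace them by truncated functions. An agent has a sequence of positions. The first must be filled, and the element in position $r\ge2$ may contribute only $O(1/r)$. The truncated functions still bound the logarithm of the utility from above, because the $r$-th best item of a bundle raises its value by a factor of at most $r/(r-1)$. After a similar truncation in the first position, any two of them differ by only $O(\log N)$. So polylogarithmically many rounds suffice, and each round is a weighted assignment of elements to positions. The rounding is one more assignment, with weights chosen so that no decomposition into integral matchings has to be computed.

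Several ingredients are taken from earlier work. The groups in the rounding are those of \cite{ST93,FL25}. The proof of Lemma~\ref{lem:key} adapts the analysis of EF1 allocations in \cite{BKV18} and its water-filling form in \cite{FHL26}. The update rule is Hedge \cite{FS97}, and width is the usual bottleneck in such methods \cite{PST95}. Matching one important item to each agent separately is a recurring idea for Nash Social Welfare \cite{GKK20,GHV21}.

\section{\texorpdfstring{$(e^{1/e}+\epsilon)$}{(e to the 1/e + epsilon)}-Approximation Using Assignments}

We describe the algorithm for matroid instances. Section~\ref{sec:scores} introduces the truncated functions, Section~\ref{sec:rounding} the rounding, and Section~\ref{sec:analysis} its analysis. Running times are left to Section~\ref{sec:time}.

We assume that $N\ge2$ and that the optimum welfare $\opt$ is positive. Let $\delta\le1/2$ be the reciprocal of a positive integer, and let $\beta=1+\delta$. We write $y^+=\max\{y,0\}$, and derivatives are always right derivatives.

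\subsection{The Truncated Relaxation}\label{sec:scores}

Agent $i$ has positions $1,\dots,d_i$. A \emph{pair} $(k,r)$ with $k\in E_i$ stands for putting element $k$ in position $r$ of agent $i$. A \emph{placement} is a set of pairs such that
\begin{itemize}
  \item its elements are distinct and form an independent set of $\calM$, and
  \item every position holds at most one element, and position $1$ of every agent is filled.
\end{itemize}
A placement exists if and only if $\opt>0$. We fix an optimum solution and let $P^*$ be the placement that puts each of its bundles in positions $1,2,\dots$ in non-increasing order of value.

An \emph{assignment problem} specifies a set of allowed pairs with real weights, and possibly further positions that must be filled. To \emph{solve} it means to find a feasible placement whose weight is within $\delta$ of the maximum.

Now fix an agent $i$, and omit the subscript $i$ where it is clear. Let $f=\ln g$. This function is finite, concave and non-decreasing on $(0,\infty)$. As $g$ is concave and $g(0)=0$,
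\begin{equation}\label{eq:growth}
  f(cy)\le f(y)+\ln c\quad\text{for all }c\ge1,\qquad\text{and hence}\qquad 0\le f'(y)\le1/y.
\end{equation}
For a \emph{level} $h>0$, we replace the part of $f$ to the left of $h$ by its tangent at $h$. That is, for $y\ge0$ we set
\[
  \Theta_h(y)=f(\max\{y,h\})-f'(h)\,(h-y)^+,\qquad \phi_h(y)=\Theta_h(y)-\Theta_h(0).
\]
The function $\Theta_h$ is concave and non-decreasing, with $\Theta_h\ge f$ and $\Theta_h'(y)=f'(\max\{y,h\})$. In particular it is $f'(h)$-Lipschitz, and $0\le\phi_h(y)\le f'(h)\,y$. For additive valuations, the functions $x\mapsto\Theta_h(0)+\sum_k\phi_h(v_k)x_k$ are the linear functions of \cite{FHL26}.

For $r\ge2$ let $c_r=2^{-\lfloor\log_2(r-1)\rfloor}$, so that $1/(r-1)\le c_r\le1$. The \emph{score} of a pair at level $h$ is
\begin{equation}\label{eq:score}
  \pi_h(k,r)=
  \begin{cases}
    \min\{\Theta_h(v_k),\ f(v_k)+\ln N\}&\text{if }r=1,\\[2pt]
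    \min\{\gamma_r\,\phi_h(v_k),\ c_r\}&\text{if }r\ge2.
  \end{cases}
\end{equation}
Let $F_{i,h}(P)$ be the total score at level $h$ of the pairs of agent $i$ in a placement $P$. We only use the levels in
\[
  H_i=\{\beta^\kappa:\kappa\in\mathbb Z\}\ \cap\ \bigcup_{k\in E_i}\big[v_k,\ 2Nv_k/\delta\big].
\]
There are $O(d_i\,\delta^{-1}\log(N/\delta))$ of them, whatever the range of the values.

\begin{theorem}\label{thm:placements}
By solving $T=O(\delta^{-2}\log^3(N/\delta))$ assignment problems, we can find placements $P^1,\dots,P^T$ such that
\[
  \sum_{i\in\calA}w_i\,\min_{h\in H_i}\ \frac1T\sum_{t=1}^TF_{i,h}(P^t)\ \ge\ \ln\opt-2\delta.
\]
The placements can be required to avoid any given set of pairs that $P^*$ avoids.
\end{theorem}

This theorem is proved in Section~\ref{sec:mwu}.

\subsection{The Rounding Algorithm}\label{sec:rounding}

Let $P^1,\dots,P^T$ be given by Theorem~\ref{thm:placements}, and fix an agent $i$. Make one copy of $k\in E_i$ for every placement that uses $k$. List the copies in non-increasing order of value, keeping the copies of each element together, and pad the list with blanks of value $0$ to length $Td_i$. Cut the list into $d_i$ consecutive \emph{groups} of $T$ entries. A group is \emph{full} if it has no blank. The first group is full, because every placement fills position $1$.

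Let $a_{r,s}$ be the value of the $s$-th entry of group $r$. We view the groups as the rows of a table, and define
\[
  U_s=\sum_{r=1}^{d_i}\gamma_r\,a_{r,s}\quad(1\le s\le T),\qquad \Psi_i=\frac1T\sum_{s=1}^Tf(U_s).
\]
Thus $U_1\ge\dots\ge U_T>0$ are the values of the columns. The rounding will achieve $\sum_iw_i\Psi_i$ up to an error of $\delta$.

For $s<T$, let $\Delta_{r,s}=\gamma_r(a_{r,s}-a_{r,s+1})\ge0$, so that $\sum_r\Delta_{r,s}=U_s-U_{s+1}$. Put
\begin{equation}\label{eq:psi}
  \mu_s=\frac{f(U_s)-f(U_{s+1})}{U_s-U_{s+1}}\quad(s<T),\qquad
  \psi_{r,s}=\sum_{s'=s}^{T-1}\mu_{s'}\,\Delta_{r,s'}\quad(s\le T),
\end{equation}
where $\mu_s=0$ if $U_s=U_{s+1}$. This is a variant of the greedy construction of a subgradient of the Lov\'asz extension \cite{Lov83}. Entries of equal value in one group have the same $\psi$, and blanks have $\psi=0$.

We now solve one assignment problem for all agents together. The pair $(k,r)$ of agent $i$ is allowed if group $r$ contains a copy of $k$. If this copy is the $s$-th entry, the pair has weight $w_i\psi_{r,s}$. Position $r$ must be filled if group $r$ is full. An element has at most $T$ copies and they are consecutive, so at most $2N$ pairs are allowed. The algorithm gives agent $i$ the set $S_i$ of elements placed in its positions.

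\subsection{The Analysis}\label{sec:analysis}

\begin{lemma}\label{lem:round}
The assignment problem of Section~\ref{sec:rounding} is feasible, and
\[
  \sum_{i\in\calA}w_i\ln u_i(S_i)\ \ge\ \sum_{i\in\calA}w_i\Psi_i-\delta.
\]
\end{lemma}

\begin{proof}
Write $b_i$ for the value $U_T$ of agent $i$. We first show that some feasible placement has weight at least $\sum_iw_i(\Psi_i-f_i(b_i))$.

Consider two matroids on the allowed pairs. In the first, a set is independent if its elements are distinct and independent in $\calM$. In the second, a set is independent if it uses no position twice. Let $x_{k,r}$ be the number of copies of $k$ in group $r$, divided by $T$. The vector $(\sum_rx_{k,r})_{k\in E}$ is an average of indicator vectors of independent sets of $\calM$, so $x$ satisfies the rank inequalities of the first matroid. Every position has $x$-mass at most $1$, with equality if its group is full. By the matroid intersection theorem of Edmonds \cite{Edm70}, a point in the independence polytopes of two matroids is a convex combination of common independent sets. Each set in such a combination for $x$ fills all positions of mass $1$, and is therefore a feasible placement. By \eqref{eq:psi}, $\sum_r\psi_{r,s}=f(U_s)-f(U_T)$ for every $s$. So the weight of $x$ is $\sum_iw_i(\Psi_i-f_i(b_i))$, and one of these placements has at least this weight.

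Next we compare the weight of the returned placement with its welfare. Fix an agent $i$. If position $r$ is filled, let $s_r$ be the index of a copy of its element in group $r$. Otherwise the group is not full, and we let $s_r=T$, which is the index of a blank. The filled positions form a prefix and their values are non-increasing. Hence $\ln u_i(S_i)=f(\sum_r\gamma_ra_{r,s_r})$. Define
\[
  y_s=\sum_{r:\,s_r\le s}\Delta_{r,s}\quad(s<T),\qquad X_s=U_T+\sum_{s'=s}^{T-1}y_{s'}\quad(s\le T).
\]
Then $X_1=\sum_r\gamma_ra_{r,s_r}$. Since $0\le y_s\le U_s-U_{s+1}$, we have $X_s\le U_s$ for all $s$. So if $y_s>0$, concavity shows that the slope of $f$ between $X_{s+1}$ and $X_s$ is at least $\mu_s$. Therefore
\[
  \ln u_i(S_i)-f(b_i)=\sum_{s<T}\big(f(X_s)-f(X_{s+1})\big)\ \ge\ \sum_{s<T}\mu_sy_s=\sum_r\psi_{r,s_r}.
\]
Multiply by $w_i$ and sum over the agents. The right side becomes the weight of the returned placement, which is at least $\sum_iw_i(\Psi_i-f_i(b_i))-\delta$.
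\end{proof}

The next lemma is the source of the constant $1/e$.

\begin{lemma}\label{lem:key}
For every $i\in\calA$ there is a number $q_i\in(0,1]$ such that
\[
  \min_{h\in H_i}\ \frac1T\sum_{t=1}^TF_{i,h}(P^t)\ \le\ \Psi_i+q_i\ln\frac1{q_i}+2\delta.
\]
If all entries of the first group of $i$ have the same value, then $q_i\ge1/2$.
\end{lemma}

\begin{proof}
Let $b=U_T$ and $z_s=U_s-b\ge0$. We have
\[
  U_s-a_{1,s}=\sum_{r\ge2}\gamma_ra_{r,s}\le\sum_{r\ge2}\gamma_{r-1}a_{r-1,T}\le b,
\]
and so $z_s\le a_{1,s}$.

Consider any level $h$. Dropping the truncations in \eqref{eq:score} shows that $F_{i,h}(P)$ is at most $\Theta_h(0)+\sum\gamma_r\phi_h(v_k)$, where the sum is over the pairs $(k,r)$ of agent $i$ in $P$. In $P^1,\dots,P^T$ together, each position is used at most $T$ times. The total of these sums is largest when the most valuable copies receive the largest coefficients. Thus
\[
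  \sum_{t=1}^TF_{i,h}(P^t)\ \le\ \sum_{s=1}^T\Big(\Theta_h(0)+\sum_r\gamma_r\phi_h(a_{r,s})\Big).
\]
We bound the $s$-th term using $\phi_h(y)\le f'(h)y$ for $r\ge2$, and then the Lipschitz property together with $z_s\le a_{1,s}$. The term is at most
\[
  \Theta_h(a_{1,s})+f'(h)(U_s-a_{1,s})\ \le\ \Theta_h(z_s)+f'(h)(U_s-z_s)=\Theta_h(z_s)+f'(h)\,b.
\]
With $D(h)=\frac1T\sum_s(h-z_s)^+$, this gives
\begin{equation}\label{eq:level}
  \frac1T\sum_{t=1}^TF_{i,h}(P^t)\ \le\ \frac1T\sum_{s=1}^Tf(\max\{z_s,h\})+f'(h)\big(b-D(h)\big).
\end{equation}

We now choose the level. The function $D$ is continuous and $D(h)\le h$. Since $z_T=0$, it is also strictly increasing and unbounded. So there is a unique $h^*$ with $D(h^*)=b$, and $h^*\ge b$. Let $h$ be the smallest power of $\beta$ that is at least $\min\{h^*,b/\delta\}$. The number $a_{1,T}$ is the value of an element and $a_{1,T}\le b\le Na_{1,T}$, so $h\in H_i$.

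The last term of \eqref{eq:level} is at most $\delta$. Indeed, if $h\ge h^*$ it is not positive, and otherwise $h\ge b/\delta$ and it is at most $b/h$. Moreover $h\le\beta h^*$. So \eqref{eq:growth} and \eqref{eq:level} imply
\begin{equation}\label{eq:water}
  \frac1T\sum_{t=1}^TF_{i,h}(P^t)\ \le\ \frac1T\sum_{s=1}^Tf(\max\{z_s,h^*\})+2\delta.
\end{equation}

Let $q=q_i=b/h^*$ and $\theta_s=(1-z_s/h^*)^+\in[0,1]$. The average of the $\theta_s$ is $D(h^*)/h^*=q$. We claim that
\begin{equation}\label{eq:column}
  f(\max\{z_s,h^*\})\le f(U_s)+\theta_s\ln(1/q).
\end{equation}
If $z_s\ge h^*$, this holds because $U_s\ge z_s$. Otherwise, the weighted AM-GM inequality gives
\[
  U_s/h^*=q+1-\theta_s\ \ge\ \theta_sq+(1-\theta_s)\ \ge\ q^{\theta_s},
\]
and \eqref{eq:column} follows from \eqref{eq:growth}. Averaging \eqref{eq:column} over $s$ and substituting in \eqref{eq:water} proves the first statement.

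If the first group has a single value, then $z_s\le a_{1,s}=a_{1,T}\le b$ for all $s$. So $D(2b)\ge b$, which means that $h^*\le2b$ and $q\ge1/2$.
\end{proof}

Theorem~\ref{thm:placements} and the two lemmas together give
\begin{equation}\label{eq:final}
  \sum_{i\in\calA}w_i\ln u_i(S_i)\ \ge\ \ln\opt-\sum_{i\in\calA}w_i\,q_i\ln\frac1{q_i}-5\delta\ \ge\ \ln\opt-\frac1e-5\delta,
\end{equation}
since $q\ln(1/q)\le1/e$ on $(0,1]$. So $T+1$ assignment problems yield the ratio $e^{1/e+5\delta}$.

\section{Finding the Placements in Polylogarithmically Many Rounds: Proof of Theorem~\ref{thm:placements}}\label{sec:mwu}

We need two properties of the scores. The first is that the truncation does not undervalue the optimum.

\begin{lemma}\label{lem:valid}
Let $S_i^*$ be the bundle of agent $i$ in $P^*$. Then $F_{i,h}(P^*)\ge\ln u_i(S_i^*)$ for every $h>0$.
\end{lemma}

\begin{proof}
Let $v_{(1)}\ge\dots\ge v_{(d)}$ be the values in $S_i^*$, and let $V_r=\sum_{r'\le r}\gamma_{r'}v_{(r')}$. Then $\ln u_i(S^*_i)=f(V_d)$.

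Suppose first that the score of position $1$ is $f(v_{(1)})+\ln N$. This is at least $f(V_d)$ by \eqref{eq:growth}, since $V_d\le Nv_{(1)}$. The other scores are non-negative, so we are done.

Otherwise the score of position $1$ is $\Theta_h(V_1)$. For $r\ge2$, concavity gives
\[
  \Theta_h(V_r)-\Theta_h(V_{r-1})\le\gamma_r\,v_{(r)}\,\Theta_h'(V_{r-1}).
\]
We bound the right side in two ways. As $V_{r-1}\ge v_{(r)}$, it is at most $\gamma_rv_{(r)}\Theta'_h(v_{(r)})\le\gamma_r\phi_h(v_{(r)})$. As $\Theta'_h(y)\le1/y$ and $V_{r-1}\ge(r-1)\gamma_rv_{(r)}$, it is also at most $1/(r-1)\le c_r$. Hence it is at most the score of position $r$. Summing over $r$ gives $F_{i,h}(P^*)\ge\Theta_h(V_d)\ge f(V_d)$.
\end{proof}

The second property is that the width is logarithmic. Define \emph{reduced scores} by $\bar\pi_h(k,1)=\pi_h(k,1)-f(v_k)$ and $\bar\pi_h(k,r)=\pi_h(k,r)$ for $r\ge2$. Let $\bar F_{i,h}(P)$ be the total reduced score of agent $i$ in $P$. The difference $F_{i,h}(P)-\bar F_{i,h}(P)$ does not depend on $h$. Let $R=2\lceil\log_2N\rceil$.

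\begin{lemma}\label{lem:width}
For every placement $P$, agent $i$ and level $h$, we have $0\le\bar F_{i,h}(P)\le R$.
\end{lemma}

\begin{proof}
Since $\Theta_h\ge f$, position $1$ contributes between $0$ and $\ln N$. The other positions split into at most $\lceil\log_2N\rceil$ blocks on which $c_r$ is constant. The block with $c_r=2^{-a}$ has at most $2^a$ positions, so it contributes between $0$ and $1$.
\end{proof}

Let $K=\max_i|H_i|$, which is at least $2$, and set
\[
  \eta=\delta/R^2,\qquad T=2R^2\delta^{-2}\lceil\log_2K\rceil=O(\delta^{-2}\log^3(N/\delta)).
\]
In round $t=1,\dots,T$, every agent $i$ has a probability distribution on $H_i$, given by
\[
  p^t_{i,h}\ \propto\ \exp\Big(-\eta\sum_{t'<t}\bar F_{i,h}(P^{t'})\Big).
\]
We obtain $P^t$ by solving the assignment problem in which a pair $(k,r)$ of agent $i$ has weight
\begin{equation}\label{eq:weight}
  w_i\sum_{h\in H_i}p^t_{i,h}\,\pi_h(k,r).
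\end{equation}
All pairs are allowed, except those we were asked to avoid. The placement $P^*$ is feasible, so Lemma~\ref{lem:valid} gives
\begin{equation}\label{eq:oracle}
  \sum_{i\in\calA}w_i\sum_{h\in H_i}p^t_{i,h}F_{i,h}(P^t)\ \ge\ \ln\opt-\delta\qquad\text{for every }t.
\end{equation}

It remains to apply the usual regret bound, which we include for completeness. Fix $i$, and let $W_t=\sum_{h\in H_i}\exp(-\eta\sum_{t'<t}\bar F_{i,h}(P^{t'}))$. We have $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Together with Lemma~\ref{lem:width}, this shows that
\[
  \ln\frac{W_{t+1}}{W_t}\ \le\ -\eta\sum_{h\in H_i}p^t_{i,h}\bar F_{i,h}(P^t)+\frac{\eta^2R^2}2.
\]
Sum this over $t$. We have $W_1\le K$, and $W_{T+1}$ is at least each of its terms. Therefore
\[
  \frac1T\sum_{t=1}^T\sum_{h\in H_i}p^t_{i,h}\bar F_{i,h}(P^t)-\min_{h\in H_i}\frac1T\sum_{t=1}^T\bar F_{i,h}(P^t)\ \le\ \frac{\ln K}{\eta T}+\frac{\eta R^2}2\ \le\ \delta.
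\]
The left side is unchanged if $\bar F$ is replaced by $F$. We multiply by $w_i$, sum over $i$, and use \eqref{eq:oracle}. This proves Theorem~\ref{thm:placements}.

\section{Solving the Assignment Problems: Proofs of Theorems~\ref{thm:main} and~\ref{thm:matroid}}\label{sec:time}

A placement has at most $N$ pairs. So it suffices to compute every weight to within $\delta/(2N)$, as an integer multiple of $\delta/(4N)$, and to optimize the approximate weights exactly. All weights have absolute value $\poly(L)$, so after scaling they are integers of absolute value $\poly(L/\delta)$. To force a position to be filled, we add to its pairs a bonus exceeding $2N$ times the largest absolute weight. One initial call tells us whether a placement exists. If none does, then $\opt=0$ and any solution will do.

Numerical errors do not build up over the rounds. The distributions $p^t$ are defined exactly by the placements that were actually chosen, and the analysis only requires each $P^t$ to be within $\delta$ of optimal for them.

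\subsection{Additive and Capped SPLC Valuations}

We prove Theorem~\ref{thm:main}. Let $1/\delta=\lceil25/\epsilon\rceil$, and form the matroid instance described after Definition~\ref{def:matroid}. Replace every value and every finite cap $y$ by a power of $\beta$ in $[y/\beta^2,y]$. Its exponent has $O(\log(L/\delta))$ bits, and it can be found from the lengths and the leading bits of the numerator and denominator of $y$. From now on, values, caps and levels are compared through their exponents.

This step changes each utility by a factor in $[\beta^{-2},1]$. By \eqref{eq:final}, the ratio on the original instance is at most
\[
  e^{1/e+7\delta}\le e^{1/e}(1+14\delta)\le e^{1/e}+\epsilon.
\]
Items that remain unallocated can be given to any agent.

\paragraph{The flows.}
Since all $\gamma_r$ equal $1$, the weight \eqref{eq:weight} depends on $r\ge2$ only through $c_r$. So the positions of an agent form $O(\log N)$ \emph{classes} of interchangeable positions, with position $1$ in a class of its own. In the final assignment problem, each position is its own class. We build a network with the following arcs:
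\begin{itemize}
  \item from the source to each item $j$ that has an element, with capacity $\min\{m_j,N\}$;
  \item from $j$ to each element $(i,j,l)$, with capacity $1$;
  \item from each element to each class allowed for it, with capacity $1$ and cost equal to minus the weight;
  \item from each class to the sink, with capacity equal to the size of the class;
  \item from the source to the sink, with capacity $N$.
\end{itemize}
The remaining costs are $0$. An integral minimum-cost flow of value $N$ solves the assignment problem, and the network has $O(N\log N)$ arcs.

Van den Brand et al.\ \cite{BCK23}, building on \cite{CKL22}, compute an exact minimum-cost flow deterministically in time $M^{1+o(1)}\log U\log C$, for $M$ arcs, integral capacities and demands bounded by $U$, and integral costs bounded by $C$ in absolute value. So each of our $T+2$ flows takes time $N^{1+o(1)}\log(L/\delta)$.

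\paragraph{The weights in a round.}
Let $v=v_k$, and let $B$ be the cap of the agent. For $h<B$, the reduced scores are
\[
  \bar\pi_h(k,1)=\begin{cases}\min\{\ln N,\ \frac vh-1+\ln\frac hv\}&\text{if }v<h,\\0&\text{if }v\ge h,\end{cases}
  \qquad\bar\pi_h(k,r)=\min\{v/h,\ c_r\}\quad(r\ge2).
\]
For $h\ge B$ they are $\min\{\ln N,(\ln(B/v))^+\}$ and $0$, respectively.

Let $\rho=(\delta/L)^{C_0}$ for a sufficiently large constant $C_0$. As a function of $h$, a reduced score is within $\rho$ of a constant on each of the three intervals
\[
  \{h\le v,\ h<B\},\qquad\{v/\rho\le h<B\},\qquad\{h\ge B\}.
\]
Only $O(\delta^{-1}\log(L/\delta))$ levels lie outside these intervals. To evaluate \eqref{eq:weight} for an element and a class, we treat those levels one by one and use prefix sums of $p^t_{i,h}$ for the three intervals. For position $1$ we then add $w_if(v)$. In the same way, the contribution of a pair of $P^t$ to all the numbers $\bar F_{i,h}(P^t)$ consists of $O(\delta^{-1}\log(L/\delta))$ individual terms and three additions on intervals. The latter are carried out for all pairs together by one more prefix sum. There are $O(N\delta^{-1}\log(N/\delta))$ levels in total, so a round takes $N\delta^{-1}\polylog(L/\delta)$ operations.

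Every reduced score is obtained with error $O(\rho)$, so the sums that define $p^t$ have error $O(TN\rho)$. We subtract the smallest of an agent's sums before exponentiating. The exponentials then lie in $[0,1]$ and add up to at least $1$. Hence $O(\log(1/\rho))$ bits of precision give each distribution with $\ell_1$-error $O((TN+K)\rho)$. The numbers $w_i$ and $f(v)=O(L)$ are also needed only to within $\rho$. Every weight therefore has error $\rho\cdot\poly(L/\delta)$, which is small enough by the choice of $C_0$.

\paragraph{The weights in the rounding.}
The tables of Section~\ref{sec:rounding} have $TN$ entries in total, and suffix sums give all $\psi_{r,s}$ in $O(TN)$ operations. We evaluate the non-zero terms of \eqref{eq:psi} in the form
\[
  \mu_s\Delta_{r,s}=\big(f(U_s)-f(U_{s+1})\big)\cdot\frac{\Delta_{r,s}}{\sum_{r'}\Delta_{r',s}}.
\]
Because the values are powers of $\beta$, a non-zero $\Delta_{r,s}$ is at least $\delta a_{r,s}/2$. So floating-point numbers of $O(\log(1/\rho))$ bits give $U_s$ and the fraction with relative error $\rho$. The fraction lies in $[0,1]$. The first factor is $O(L)$ and has absolute error $O(\rho)$. This again gives the required accuracy.

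\medskip
Reading the input takes time $O(L)$. Summing the costs above over the $T$ rounds gives the running time in Theorem~\ref{thm:main}.

For the parallel algorithm, fix $\epsilon$. The number of rounds is polylogarithmic. Apart from the assignment problems, the algorithm consists of extracting leading bits, sorting, searching, prefix sums and arithmetic on numbers of $O(\log L)$ bits, all of which have polylogarithmic depth.

Each assignment problem is a weighted bipartite matching problem of polynomial size. For every element $k=(i,j,l)$, create two adjacent vertices $k'$ and $k''$. Join $k'$ to the allowed positions, with the weights of the pairs, and join $k''$ to $\min\{m_j,N\}$ vertices that represent the copies of $j$. All other edges have weight $0$. The feasible placements correspond to the matchings that cover every $k'$, every $k''$ and every position that must be filled, and bonuses enforce this. The weights are polynomially bounded integers, and maximum-weight matching with such weights is in RNC \cite{MVV87}. Repeating each call in parallel makes all calls correct with probability at least $2/3$. This completes the proof of Theorem~\ref{thm:main}.

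\subsection{Matroid Instances}

We prove Theorem~\ref{thm:matroid}. An assignment problem asks for a maximum-weight common independent set of the two matroids in the proof of Lemma~\ref{lem:round}. Such a set can be found deterministically in polynomial time with independence oracles \cite{Fra81}. The levels $h$ and the slopes $f'(h)=g'(h)/g(h)$ are rationals of length $\poly(L/\delta)$, and logarithms and exponentials can be evaluated to the required accuracy in the same time. So the algorithm runs in time $\poly(L/\delta)$.

To remove the error term in \eqref{eq:final}, let $\delta=1/(300n)$ and choose an agent $i^*$ with $w_{i^*}\ge1/n$. We run the algorithm once for every $k^*\in E_{i^*}$. In this run we use the last statement of Theorem~\ref{thm:placements}. We forbid all pairs of $i^*$ whose element has value larger than $v_{k^*}$, and we allow only $k^*$ in position $1$ of $i^*$. Runs with no feasible placement are skipped.

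Consider the run in which $k^*$ is the element that $P^*$ puts in position $1$ of $i^*$. Then $P^*$ avoids the forbidden pairs, so \eqref{eq:final} holds. The list of $i^*$ has $T$ copies of $k^*$ and nothing more valuable, so its first group has a single value. Lemma~\ref{lem:key} gives $q_{i^*}\ge1/2$, and hence
\[
  q_{i^*}\ln\frac1{q_{i^*}}\le\frac{\ln2}2<\frac1e-\frac1{50}.
\]
We compute the logarithm of the welfare of each run to within $\delta/2$ and return the run with the largest estimate. By the first inequality in \eqref{eq:final}, the logarithm of its welfare is at least
\[
  \ln\opt-\frac1e+\frac1{50n}-6\delta=\ln\opt-\frac1e.
\]
This completes the proof of Theorem~\ref{thm:matroid}.

\end{document}
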